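\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\R}{\mathbb R}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\Gn}{\mathbb G_n}
\newcommand{\I}{\mathcal I}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\vt}{\vartheta}
\newcommand{\eps}{\varepsilon}

\title{How many knots? Sharp conditions for Bayesian P-splines in cure survival models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a baseline log-hazard is specified with Bayesian P-splines, it is customary to take a large number $K$ of B-splines and to trust that its value is immaterial. Two sharp versions of this rule are proved for transformation models that include the Cox model and the extended promotion time cure model. The ridge term of the penalty is scaled with $K$, and the regression coefficients and the cumulative hazard are bounded a priori. First, the data are fixed and the penalty has order at least three. Under the default robust hyperprior of Jullion and Lambert, the posterior of the hazard converges as $K\to\infty$ if and only if there are on average fewer than three events per distinct event time. Slightly above this threshold, the posterior is improper for all large $K$. Under a gamma hyperprior, the posterior of the hazard never converges. Second, the event times are continuous and the sample size $n$ grows. If $K/\sqrt n\to\infty$, with no upper limit on $K$, the posterior of the regression coefficients is asymptotically normal and efficient. This holds uniformly over regular censoring laws and over bounded hazards kept away from zero and from the centre of the prior, and the condition on $K$ cannot be weakened. In the cure model, the follow up need not be sufficient, provided that some covariate affects the latent distribution.
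\end{abstract}

\section{Introduction}
Many time-to-event studies include subjects who will never fail. Such data are described by the mixture cure model (Berkson and Gage, 1952; Sy and Taylor, 2000) or by the promotion time model (Yakovlev and Tsodikov, 1996). When covariates act both on the cure probability and on the timing of the event, the latter becomes (Tsodikov, 2002)
\begin{equation}\label{eq:ptm}
S_p(t|\mathbf x,\mathbf z)=\exp\left[-e^{\beta_0+\mathbf x^T\beta}\left(1-S_0(t)^{\exp(\mathbf z^T\gamma)}\right)\right].
\end{equation}
Bremhorst and Lambert (2016) expand the log-hazard of $S_0$ in $K$ cubic B-splines. They use a difference penalty (Eilers and Marx, 1996; Lang and Brezger, 2004) and the robust hyperprior of Jullion and Lambert (2007). Their main argument for this specification is that $K$ does not have to be selected. Any large value should give the same answer, and credible intervals can then be read from the posterior sample. This is the working rule of the P-spline literature, and it rests on numerical experience.

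Existing theory does not tell when the rule is right. Ventrucci and Rue (2016) observe that the effect of a gamma hyperprior depends on the basis. Bach and Klein (2021) obtain concentration rates for penalized splines in Gaussian regression. A survival likelihood raises a further difficulty, because it is unbounded once the basis is rich enough.

Credible intervals are justified by Bernstein--von Mises theorems. In the Cox model, these are known for discrete random cumulative hazards (Kim, 2006), and for priors of fixed regularity when the true log-hazard is smooth (Castillo, 2012; Ning and Castillo, 2024). Letting the data choose the amount of smoothing can destroy the theorem (Rivoirard and Rousseau, 2012; Castillo and Rousseau, 2015). The closest positive result that we know is due to Ray (2017). It concerns adaptive priors in the white noise model and covers functionals with more than half a derivative. None of these results treats a P-spline prior on a hazard.

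In this paper, we examine the rule in its two natural forms. We change the specification of Bremhorst and Lambert in three respects. The small ridge term of the penalty is scaled with $K$, the regression coefficients lie in a compact set, and an arbitrarily large bound on the cumulative hazard replaces their fixed last spline coefficient.

Theorem \ref{th:fixed} lets $K\to\infty$ for a fixed data set with $n_e$ events at $n_d$ distinct interior times, and a penalty of order at least three. With the default robust hyperprior, the posterior of the hazard stabilizes exactly when $n_e<3n_d$. When $n_e\ge3n_d+4$, the posterior is improper for all large $K$, although every prior is proper. With a gamma hyperprior, the posterior of the hazard never stabilizes.

Theorem \ref{th:large} concerns large samples of continuous times from a regular model. Every choice with $K/\sqrt n\to\infty$, however large, gives the same efficient normal posterior for the regression coefficients. The result is uniform over a class of bounded hazards and censoring laws, and it fails in the Cox model when $K=O(\sqrt n)$. It applies to model \eqref{eq:ptm} with shared covariates and insufficient follow up, as long as $\gamma\ne0$. The main new tool is an inequality that holds for every data set and every $K$: a posterior draw almost maximizes the likelihood over smooth perturbations, at any given resolution. It replaces the usual prior mass and testing conditions.

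Section 2 describes the models and their identification. Section 3 specifies the baseline distribution. Section 4 presents the Bayesian model and the inequality. The two theorems are stated in Section 5 and discussed in Section 6. All proofs are in the appendix.

\section{Model properties}
\subsection{Transformation models}
Time is rescaled so that the follow up ends at $1$. A subject has covariates $W$, a failure time $T_f\le\infty$ and a censoring time $T_c\le1$. We observe $O=(T,\Delta,W)$, where $T=\min(T_f,T_c)$ and $\Delta=\ind\{T_f\le T_c\}$. In the spirit of Tsodikov (2003), we assume that
\begin{equation}\label{eq:model}
S_p(t|w)=\exp[-G(H(t),\vt,w)],\qquad H(t)=\int_0^t h(s)\,ds,\qquad 0\le t\le1,
\end{equation}
where $G$ is known, $\vt\in\Theta\subset\R^p$ and $h$ is the baseline hazard. Write $G'=\partial_uG(u,\vt,w)$ and $\alpha=e^{\mathbf z^T\gamma}$. There are three main examples.
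\begin{itemize}
\item Model \eqref{eq:ptm} has $G=\theta(1-e^{-\alpha u})$, with $\theta=e^{\beta_0+\mathbf x^T\beta}$.
\item The logistic/Cox mixture cure model has $1-e^{-G}=\theta(1-e^{-\alpha u})$, with $\operatorname{logit}\theta=\beta_0+\mathbf x^T\beta$.
\item The Cox model has $G=ue^{\mathbf x^T\beta}$. It is also the classical promotion time model, with $H$ proportional to the latent distribution function.
\end{itemize}

\subsection{Identification issues}
We use two assumptions. In A2, $\varphi$ denotes a nonrandom function, and the identities are meant to hold almost surely for all $u$ in some interval $[0,u_0]$ with $u_0>0$.
\begin{enumerate}
\item[A1] $\Theta$ is compact and convex, with nonempty interior. Moreover $G(0,\cdot,\cdot)=0$ and $G'>0$. The functions $G$ and $\log G'$ are three times continuously differentiable in $(u,\vt)$. They and their derivatives are bounded, uniformly in $w$, when $u$ is bounded.
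\item[A2] At the true value $\vt^*$:
\begin{enumerate}
\item[(i)] $G(\varphi(u),\vt,W)=G(u,\vt^*,W)$ implies $\vt=\vt^*$;
\item[(ii)] $b^T\partial_\vt G(u,\vt^*,W)=\varphi(u)G'(u,\vt^*,W)$ implies $b=0$.
\end{enumerate}
\end{enumerate}

\begin{lem}\label{lem:id}
Let $\mathbf x$ and $\mathbf z$ be bounded, each with a nonsingular covariance matrix. They may share components. Then the three examples satisfy the conditions on $G$ in A1. Assumption A2 holds always in the Cox model, and whenever $\gamma^*\ne0$ in the two cure models.
\end{lem}

This elementary lemma only serves to check our assumptions; see Hanin and Huang (2014) for a broader study of identifiability. Bremhorst and Lambert exclude shared covariates when the follow up is short. Their restriction comes from a first order expansion in $1-S_0$ and is not needed here.

\section{Flexible specification of the baseline distribution}
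Let $b_1,\dots,b_K$ be the uniform cubic B-splines on $K-3$ equal cells of $[0,1]$, with centres $t_k=(k-2)/(K-3)$. They are nonnegative and sum to one. We set
\[
\log h=\eta_\phi=\sum_{k=1}^K\phi_kb_k .
\]
Fix $r\ge1$ and $\kappa>0$, and let $K\ge2r+4$. With $\mathbf D$ the matrix of differences of order $r$, put
\[
\mathbf P=\mathbf D^T\mathbf D+\kappa K^{-2r}\mathbf I_K,\qquad \|\psi\|_K^2=K^{2r-1}\psi^T\mathbf P\psi .
\]
The corresponding inner product is $\langle\cdot,\cdot\rangle_K$. This scaling keeps the two terms of $\mathbf P$ in balance as $K$ grows. For $r=3$, $K=10$ and $\kappa=1$, the ridge has its customary value $10^{-6}$.

Throughout, $c$ and $C$ denote positive constants that do not depend on $K$. For a function $g$ on $\R$, put $\psi(g)=(g(t_k))_{k\le K}$. The mean value theorem and the local support of the $b_k$ give
\begin{equation}\label{eq:approx}
\|\psi(g)\|_K\le C(\|g\|_\infty+\|g^{(r)}\|_\infty),\qquad \sup_{[0,1]}|\eta_{\psi(g)}-g|\le C\Lip(g)/K .
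\end{equation}
Let $\zeta$ be the normal vector with density proportional to $\exp(-\|\zeta\|_K^2/2)$.

\begin{lem}\label{lem:ball}
For all $\rho>0$, $-\log\Pr(|\zeta|_\infty\le\rho)\le C(1+\rho^{-2/(2r-1)})$. Moreover, $E\exp(c|\zeta|_\infty^2)\le2$.
\end{lem}

\section{Bayesian inference}
\subsection{Likelihood}
Put $q(u,\vt,O)=\Delta\log G'(u,\vt,W)-G(u,\vt,W)$. We restrict the prior to $H(1)\le M$, where $M\ge3$ is fixed and as large as desired. It is convenient to include this restriction in the likelihood:
\begin{equation}\label{eq:lik}
L(\vt,\phi)=\exp\Big[\sum_{i=1}^n\big\{\Delta_i\eta_\phi(T_i)+q(H(T_i),\vt,O_i)\big\}\Big]\,\ind\{H(1)\le M\}.
\end{equation}

\subsection{Bayesian model}
Under the prior $\Pi$, the vector $\vt$ has a continuous positive density on $\Theta$. Independently, $\phi|\tau\sim N(0,(\tau\mathbf P)^{-1})$. We consider two hyperpriors, both with fixed constants:
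\begin{itemize}
\item the \emph{robust} hyperprior, $\tau|\delta\sim\mathrm{Gamma}(\nu/2,\nu\delta/2)$ with $\delta\sim\mathrm{Gamma}(a_\delta,b_\delta)$;
\item the \emph{gamma} hyperprior, $\tau\sim\mathrm{Gamma}(a_\tau,b_\tau)$.
\end{itemize}
The default constants of Bremhorst and Lambert are $a_\delta=b_\delta=10^{-4}$ and $\nu=2$. The posterior is denoted by $\Pi_n$.

With $v=K^{2r-1}/\tau$, we can write $\phi=\sqrt v\,\zeta$. In the two cases, the density of $u=1/\tau$ is
\begin{equation}\label{eq:hyper}
\pi(u)\propto u^{a_\delta-1}(1+2b_\delta u/\nu)^{-a_\delta-\nu/2}\qquad\text{and}\qquad \pi(u)\propto u^{-a_\tau-1}e^{-b_\tau/u}.
\end{equation}
Both densities satisfy
\begin{equation}\label{eq:double}
\pi(u')\le C\pi(u)\quad(u/2\le u'\le u),\qquad \int_0^u\pi\le Cu\pi(u)\quad(u\le4).
\end{equation}

\subsection{A property of the posterior sample}
Adding an independent multiple of $\zeta$ to $\phi$ only increases $v$. By \eqref{eq:double}, this can be done while increasing the prior density by at most a constant factor. Hence a posterior draw leaves little room for improving the likelihood. To state this precisely, put $\ell=\log L$ and
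\[
\ell_\eps(\vt,\phi)=\inf_{|\xi|_\infty\le\eps}\tfrac12\left[\ell(\vt,\phi+\xi)+\ell(\vt,\phi-\xi)\right].
\]

\begin{lem}\label{lem:key}
Let $L\ge0$ be any function with a finite positive prior mean, and let $x>0$. Under either hyperprior, each of the following statements has posterior probability at least $1-e^{-x}$. The constant $C$ depends only on $r$, $\kappa$ and the hyperprior.
\begin{enumerate}
\item[1)] Given $1\le J\le\min(K,n)$ and $\eps=\sqrt{J/n}$, simultaneously for all $\psi\in\R^K$,
\[
\ell_\eps(\vt,\phi+\psi)-\ell(\vt,\phi)\le x+CJ+nJ^{-2r}\|\psi\|_K^2 .
\]
\item[2)] Given also a Borel set $\Theta'\subset\Theta$, the same inequality holds with its first term replaced by $\inf_{\vt'\in\Theta'}\ell_\eps(\vt',\phi+\psi)+\log\Pi(\Theta')$.
\item[3)] Given $\eps>0$ and a seminorm $\mathsf N$ with $E\exp[\mathsf N(\zeta)^2]\le2$,
\[
\mathsf N(\phi)^2/(2v)\le x+C(1+v/\eps^2)+\ell(\vt,\phi)-\ell_\eps(\vt,\phi).
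\]
\end{enumerate}
\end{lem}

\section{The number of B-splines}
\subsection{A fixed data set}

\begin{thm}\label{th:fixed}
Assume A1 and $r\ge3$. Fix a data set with $n_e\ge1$ events at $n_d$ distinct times, all in $(0,1)$. There is an integer $K_0$ for which the following statements hold under the robust hyperprior.
\begin{enumerate}
\item[1)] For $K\ge K_0$, the posterior is proper if and only if $n_e-3n_d<2\nu$.
\item[2)] If $n_e-3n_d<-4a_\delta$, the posterior of $(\vt,\log h)$ converges weakly in $\Theta\times C^2[0,1]$ as $K\to\infty$. The limit depends neither on $\nu$ nor on $b_\delta$.
\item[3)] If $-4a_\delta\le n_e-3n_d<2\nu$, then at every event time $s$, $h(s)\to\infty$ in posterior probability as $K\to\infty$.
\end{enumerate}
Under the gamma hyperprior:
\begin{enumerate}
\item[4)] For $K\ge K_0$, the posterior is proper if and only if $n_e-3n_d<4a_\tau$. In that case, the conclusion of 3) holds.
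\end{enumerate}
\end{thm}

Data without ties fall under 2) when the default constants are used. This explains the insensitivity to $K$ and to $\nu$ reported for the robust hyperprior, and 4) shows that the gamma hyperprior is not insensitive to $K$. Coarsely recorded times can easily exceed the threshold. Proper priors guarantee a proper posterior only for almost every data set, and tied data form a null set. Fern\'andez and Steel (1999) pointed out this danger in parametric models.

\subsection{Large samples}
Fix the law of $W$, a compact subset $\Theta_0$ of the interior of $\Theta$, and $B\ge3$. Let $\mathcal P$ be the class of laws of $O$ that follow \eqref{eq:model}, with true values $(\vt^*,h^*)$, and satisfy:
\begin{enumerate}
\item[A3] $\vt^*\in\Theta_0$, and $h^*$ is measurable with $0\le h^*\le B$. Moreover, $1/B\le H^*(1)\le M-1/B$ and $\sup_t|H^*(t)-t|\ge1/B$.
\item[A4] Given $W$, the time $T_c$ is independent of $T_f$. It has a density bounded by $B$ on $[0,1)$, and $P(T_c=1|W)\ge1/B$.
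\end{enumerate}
The last condition in A3 excludes $h^*\equiv1$, which is the centre of the prior. The true hazard may vanish on intervals, jump or oscillate.

Let $(\hat\vt,\hat H(t))$ be the true value of $(\vt,H(t))$ plus the sample mean of its efficient influence function; see \eqref{eq:hat}. Let $V(t)$ be the covariance matrix of this influence function, and $V$ the block that corresponds to $\vt$. Let $\mathsf D_n(t)$ be the bounded Lipschitz distance between $N(0,V(t))$ and the posterior law of $\sqrt n(\vt-\hat\vt,H(t)-\hat H(t))$.

\begin{thm}\label{th:large}
Assume A1, and A2 at every point of $\Theta_0$. Use either hyperprior, any $r\ge1$ and any sequence $K=K_n\to\infty$. The observations are independent with law $P\in\mathcal P$.
\begin{enumerate}
\item[1)] If $K/\sqrt n\to\infty$, then
\begin{gather}
\sup_{P\in\mathcal P}E_P\left\|\Pi_n\big(\sqrt n(\vt-\hat\vt)\in\cdot\,\big)-N(0,V)\right\|_{TV}\to0,\label{eq:tv}\\
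\sup_{P\in\mathcal P}E_P\Big[\mathsf D_n(1)+\int_0^1\mathsf D_n(t)\,dt\Big]\to0.\label{eq:band}
\end{gather}
\item[2)] If $K/\sqrt n$ does not tend to infinity, then \eqref{eq:tv} is false for the Cox model with one covariate, uniform on $\{-1,1\}$, and $0\in\Theta_0$.
\end{enumerate}
\end{thm}

The limit in \eqref{eq:tv} does not involve the prior. Hence any two choices of $K\gg\sqrt n$, of penalty order and of hyperprior give posteriors of $\vt$ that merge in total variation.

For a fixed $P$, the delta method gives asymptotically nominal coverage to equal-tailed credible intervals for smooth functions of $(\vt,H(1))$ with nonzero limiting variance. These include the cure probabilities in \eqref{eq:ptm}. Survival curves and hazard ratios are smooth functions of $(\vt,H(t))$. By \eqref{eq:band}, the coverage of their pointwise bands tends to the nominal level in Lebesgue measure, over the times at which the limiting variance is nonzero.

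\section{Discussion}
The rule that $K$ need not be selected has two boundaries. For the hazard curve, with $r\ge3$ and the default robust hyperprior, it holds exactly when the mean multiplicity of the event times is below three. For the regression coefficients and continuous data, there is a lower limit of order $\sqrt n$ and no upper limit.

The lower limit is a worst case over $\mathcal P$, and fewer knots may be enough for a smooth hazard. The matrix $V$ can be large when the follow up is short or when $\gamma^*$ is small. The case $\gamma^*=0$ of model \eqref{eq:ptm} is not covered. Nor are simultaneous bands, or the prior with a fixed last coefficient. For $r=1$ and $r=2$, a scaling heuristic suggests that the stability threshold $3$ becomes $3/2$ and $5/2$. We have not proved this.

\appendix
\section{Proof of Lemma \ref{lem:id}}
The conditions in A1 and the Cox case are immediate. Consider model \eqref{eq:ptm}. Since $\gamma^*\ne0$, the variable $\alpha^*(W)$ is not degenerate.

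\paragraph{a) Condition (i).} For almost every $w_1$, the identity holds at $w_1$ and at some $w_2$ with $\alpha^*(w_2)\ne\alpha^*(w_1)$. Let $\Lambda_j$ be the common value of its two sides at $w_j$. As $u$ varies, $\Lambda_1$ covers an interval. Under either parameter value,
\[
\Lambda_2=\theta_2\left[1-(1-\Lambda_1/\theta_1)^{\rho}\right],\qquad\rho=\alpha_2/\alpha_1 .
\]
The logarithmic derivative of $d\Lambda_2/d\Lambda_1$ is $(1-\rho)/(\theta_1-\Lambda_1)$. As $\rho^*\ne1$, this function determines $\theta_1$. Thus $\theta=\theta^*$ almost surely, which identifies $(\beta_0,\beta)$. Then $\alpha\varphi(u)=\alpha^*u$. So $\mathbf z^T(\gamma-\gamma^*)$ is constant, and $\gamma=\gamma^*$.

\paragraph{b) Condition (ii).} Write $b=(b^0,b^1,b^2)$ and $A=b^0+\mathbf x^Tb^1$. Then
\[
b^T\partial_\vt G/G'=A(e^{\alpha^*u}-1)/\alpha^*+u\,\mathbf z^Tb^2 .
\]
If this function is nonrandom, so are its derivatives at $0$, which are $A+\mathbf z^Tb^2$, $A\alpha^*$ and $A\alpha^{*2}$. The last two force $A=0$, and then $b=0$.

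For the mixture model, apply both steps to $1-e^{-G}$. The only change is that $A$ is multiplied by $1-\theta^*>0$. \qed

\section{Proof of Lemma \ref{lem:ball}}
Let $f_\psi$ be the spline of degree $r$ on $K-r$ equal cells with B-spline coefficients $\psi$. On cell $j$, its derivative of order $r$ equals $\pm(K-r)^r(\mathbf D\psi)_j$. Hence its Sobolev norm of order $r$ is at most $C\|\psi\|_K$. On each cell, the active B-splines form a basis of the polynomials of degree at most $r$. So $\psi=\mathcal Af_\psi$ for a linear map $\mathcal A$, built from point evaluations, with $|\mathcal Af|_\infty\le C\|f\|_\infty$.

Let $X$ be an $(r-1)$-fold integrated Brownian motion plus an independent polynomial of degree $r-1$ with standard normal coefficients. Its reproducing kernel norm is equivalent to the Sobolev norm. For every $a\in\R^K$,
\[
\operatorname{sd}(a^T\zeta)=\sup_{\|\psi\|_K\le1}a^T\mathcal Af_\psi\le C\operatorname{sd}(a^T\mathcal AX).
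\]
By Anderson's inequality, $|\zeta|_\infty$ is stochastically smaller than $C\|X\|_\infty$. The second claim now follows from Fernique's theorem. For the integrated Brownian motion, minus the log-probability of a uniform ball of radius $\rho$ is $O(\rho^{-2/(2r-1)})$ as $\rho\to0$ (Chen and Li, 2003). The polynomial adds a term of order $\log(1/\rho)$, which gives the first claim. \qed

\section{Proof of Lemma \ref{lem:key}}
Let $\zeta'$ be an independent copy of $\zeta$. The expectation $E'$ integrates the auxiliary variables only.

\paragraph{a) Domination.} Put $w_0=J^{2r}/n$ and $u_0=w_0/K^{2r-1}\le1$. Let $w$ be independent and uniform on $[w_0,2w_0]$. Under the prior, $\phi+\sqrt w\zeta'$ has the law of $\sqrt{v+w}\,\zeta$. The density of $(v+w)/K^{2r-1}$ at $u$ is
\[
u_0^{-1}\int_{u-2u_0}^{u-u_0}\pi\le C\pi(u).
\]
Here we used the first part of \eqref{eq:double} for $u\ge4u_0$ and the second part for $u<4u_0$. It follows that $E_\Pi E'L(\vt,\phi+\sqrt w\zeta')\le CE_\Pi L$. In other words, the ratio
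\begin{equation}\label{eq:ratio}
E'L(\vt,\phi+\sqrt w\zeta')\big/L(\vt,\phi)
\end{equation}
has posterior mean at most $C$. It is therefore at most $Ce^x$ with posterior probability at least $1-e^{-x}$.

\paragraph{b) Proof of 1) and 2).} We use the classical argument for shifted balls (see Kuelbs, Li and Linde, 1994). Given $w$, a translation gives, for every $\psi$,
\[
E'L(\vt,\phi+\sqrt w\zeta')=e^{-\|\psi\|_K^2/(2w)}E'\left[L(\vt,\phi+\psi+\sqrt w\zeta')e^{-\langle\psi,\zeta'\rangle_K/\sqrt w}\right].
\]
Restrict to $\sqrt w|\zeta'|_\infty\le\eps$, pair $\zeta'$ with $-\zeta'$, and bound the arithmetic mean below by the geometric mean. The right side is then at least
\[
e^{-\|\psi\|_K^2/(2w)}\Pr(\sqrt w|\zeta|_\infty\le\eps)\,e^{\ell_\eps(\vt,\phi+\psi)}.
\]
Since $\eps/\sqrt w\ge J^{1/2-r}/\sqrt2$, Lemma \ref{lem:ball} bounds the probability below by $e^{-CJ}$. This proves 1). For 2), replace $\vt$ in the numerator of \eqref{eq:ratio} by an independent prior draw $\vt'$, and restrict it to $\Theta'$.

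\paragraph{c) Proof of 3).} Put $\xi=\sqrt v\zeta'$. Under the prior, $(\phi\pm\xi)/\sqrt{2v}$ are independent copies of $\zeta$, and they are independent of $v$. By \eqref{eq:double}, the density of $2v$ is at most $C$ times that of $v$. Hence
\[
E'\left[L(\vt,\phi+\xi)e^{\mathsf N(\phi-\xi)^2/(2v)}\right]\big/L(\vt,\phi)
\]
has posterior mean at most $C$. Restrict to $|\xi|_\infty\le\eps$ and pair $\xi$ with $-\xi$. By the convexity of $\mathsf N^2$ and Lemma \ref{lem:ball}, the logarithm of the numerator is at least $\ell_\eps(\vt,\phi)+\mathsf N(\phi)^2/(2v)-C(1+v/\eps^2)$. Markov's inequality gives 3). \qed

\section{Proof of Theorem \ref{th:fixed}}
In this proof, constants may depend on the data. Let $s_1<\dots<s_{n_d}$ be the event times and $m_j$ their multiplicities. Put $X_K=\eta_\zeta$ and $\sigma=\sqrt v$. By A1, the terms $q$ in \eqref{eq:lik} are bounded. So the marginal likelihood of $v$ lies between two constant multiples of
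\[
\mathcal M_K(v)=E\Big[\prod_je^{m_j\sigma X_K(s_j)}\,\ind\Big\{\int_0^1e^{\sigma X_K}\le M\Big\}\Big].
\]
Put $\lambda=(\sum_jm_j-3n_d)/4$. We show that, for all $K\ge K_0$,
\begin{equation}\label{eq:marg}
\mathcal M_K(v)\le C(1+v)^\lambda\quad(v>0),\qquad\mathcal M_K(v)\ge cv^\lambda\quad(v\ge v_0).
\end{equation}
The argument is valid for all real $m_j>0$.

\paragraph{a) The limit of $X_K$.} Let $\nabla$ denote the forward difference. Use the coordinates $a_i=K^i\nabla^i\zeta_1$ for $0\le i<r$, together with $K^{r-1}\nabla^r\zeta_k$. Represent the latter as the increments of a path $\mathbb B$ on the grid of mesh $1/K$. The law of $\zeta$ is obtained by giving $(a,\mathbb B)$ a density proportional to $\exp(-\kappa|\zeta|^2/(2K))$ with respect to the product of Lebesgue and Wiener measures.

Fix $(a,\mathbb B)$, and let $X$ be $\sum_ia_it^i/i!$ plus the $(r-1)$-fold integral of $\mathbb B$. The scaled differences of $\zeta$ of order less than $r$ converge uniformly to the derivatives of $X$. The derivatives of $X_K$ are local averages of such differences, up to factors that tend to one. Since $r\ge3$, we get $X_K\to X$ in $C^2[0,1]$, and $|\zeta|^2/K\to\int X^2$. The quadratic part in $a$ of $|\zeta|^2/K$ tends to a positive definite form. So the integrals over $a$ of the unnormalized densities are bounded and converge. By Scheff\'e's lemma, the densities converge in $L^1$.

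Thus $X_K$ converges in law in $C^2[0,1]$ to a centred Gaussian process $X$. It has full support, since the limiting density is positive. By tightness and Fernique's theorem, $E\exp(c\|X_K\|_{C^2}^2)\le C$.

Let $Y=(X_K(s_j),X_K'(s_j))_j$. Its covariance matrix tends to a nonsingular matrix. Regress $X_K$ on $Y$, so that $X_K=A_KY+X_K^\perp$. The maps $A_K:\R^{2n_d}\to C^2[0,1]$ converge. The residual $X_K^\perp$ is independent of $Y$ and has a double zero at each $s_j$. It converges in law to a process whose support contains every $C^2$ function with these double zeros.

\paragraph{b) Lower bound.} Put $\varrho(t)=\min_j|t-s_j|$. With probability at least $c$, the residual is so close in $C^2$ to $-\prod_j(t-s_j)^2$ that $X_K^\perp\le-2c\varrho^2$. Consider the independent event on which, for all $j$,
\[
\sigma X_K(s_j)-\tfrac12\log\sigma\in[-c_0-1,-c_0],\qquad|X_K'(s_j)|\le\sigma^{-1/2}.
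\]
For large $\sigma$, it has probability at least $c\sigma^{-3n_d/2}$, and it implies $|Y|\le C\sigma^{-1/2}$. On both events, a Taylor expansion of $A_KY$ at the nearest $s_j$ gives
\[
\sigma X_K\le\tfrac12\log\sigma-c_0+\sigma^{1/2}\varrho-c\sigma\varrho^2 .
\]
Hence $\int e^{\sigma X_K}\le Ce^{-c_0}\le M$ if $c_0$ is large. The product in $\mathcal M_K$ is at least $c\sigma^{\sum m_j/2}$. This proves the lower bound.

\paragraph{c) Upper bound.} For $\sigma\le1$, use the exponential moment from a). Let $\sigma\ge1$ and $R=C(1+|Y|+\|X_K^\perp\|_{C^2})$. Choose $C$ so that $R\ge\|X_K''\|_\infty$ and $R^{-1/2}\le\min(s_1,1-s_{n_d})$.

On the event $k-1<R\le k$, put $w=(\sigma k)^{-1/2}$. Integrate $e^{\sigma X_K}$ over $s_j\pm[w/2,w]$, with the sign of $X_K'(s_j)$. The constraint $\int e^{\sigma X_K}\le M$ shows that $(x,x')=(X_K(s_j),X_K'(s_j))$ satisfies
\[
e^{\sigma x}\le Cw^{-1}e^{-\sigma w|x'|/2}.
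\]
The Lebesgue integral of $e^{m_j\sigma x}$ over this region is at most
\[
C\sigma^{-2}w^{-m_j-1}=C\sigma^{(m_j-3)/2}k^{(m_j+1)/2}.
\]
The density of $Y$ is bounded. On $\{R>k-1\}$, either this density is at most $Ce^{-ck^2}$, or $X_K^\perp$ lies in a set of probability at most $Ce^{-ck^2}$. Multiplying over $j$ and summing over $k$ completes the proof of \eqref{eq:marg}.

\paragraph{d) The robust hyperprior.} By \eqref{eq:hyper}, the prior density of $v$ is proportional to $v^{a_\delta-1}(1+c_Kv)^{-a_\delta-\nu/2}$, where $c_K\downarrow0$. By \eqref{eq:marg}, the posterior is proper if and only if $\lambda<\nu/2$. This is 1).

Let $\lambda<-a_\delta$, and let $F(\vt,\eta)$ be bounded and continuous. For each $v$, the prior mean of $FL$ given $v$ converges, by a) and uniform integrability. The indicator causes no difficulty: $\int e^{\sigma X}=M$ has probability zero, because $a_0$ has a conditional density. The function $v^{a_\delta-1}(1+v)^\lambda$ is integrable, so dominated convergence gives 2).

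If $-a_\delta\le\lambda<\nu/2$, the unnormalized posterior mass of any bounded set of values of $v$ stays bounded, while the total mass diverges. So $v\to\infty$ in posterior probability. Now use $\ind\{h(s_j)\le A\}\le(A/h(s_j))^{1/2}$, and apply the upper bound in \eqref{eq:marg} with $m_j-\frac12$ in place of $m_j$. For $v\ge v_0$, this gives $\Pi_n(h(s_j)\le A\,|\,v)\le CA^{1/2}v^{-1/8}$, which proves 3).

\paragraph{e) The gamma hyperprior.} The prior density of $v$ is proportional to $v^{-a_\tau-1}\exp(-b_\tau K^{2r-1}/v)$. The posterior is proper if and only if $\lambda<a_\tau$. A bounded set of values of $v$ has exponentially small unnormalized mass, whereas $[K^{2r-1},2K^{2r-1}]$ has mass at least $cK^{-C}$. So $v\to\infty$, and 4) follows as in d). \qed

\section{Proof of Theorem \ref{th:large}}
It is enough to treat an arbitrary sequence $P=P^{(n)}$ in $\mathcal P$, and we may pass to subsequences. Constants do not depend on $n$. The symbols $o_p$ and $O_p$ refer to the joint law of the data and of one posterior draw. The posterior is almost surely proper by Fubini's theorem, because $L$ is a density, or zero, with respect to a measure that dominates the law of the sample.

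Write $\omega=(\vt,H)$, and identify $H$ with a measure. Put
\[
d=|\vt-\vt^*|+\|H-H^*\|_\infty .
\]
Let $\Pn$ be the empirical measure and $\Gn=\sqrt n(\Pn-P)$. Put $\mu_n(A)=\Pn[\Delta\ind_A(T)]$.

We may assume that $\omega^*$ converges uniformly to some $\omega^\infty$. We may also assume that the censoring densities converge weak-$*$ in $L^\infty(dt\otimes P_W)$. The limits define a law $P_\infty\in\mathcal P$. Conditioning on $(T_c,W)$ and integrating by parts in $T_f$, we see that
\begin{equation}\label{eq:limit}
PF\to P_\infty F
\end{equation}
for every bounded $F(O)$ whose variation in $T$ is bounded uniformly in $(\Delta,W)$.

\subsection{Proof of 1)}
Steps a) to d) only use $K\to\infty$. Steps b) and c) adapt ideas of Murphy (1994, 1995) for nonparametric maximum likelihood. The translation in e) follows Castillo (2012) and Castillo and Rousseau (2015).

\paragraph{a) Scores.} A direction is a pair $e=(b,g)$, where $b\in\R^p$ and $g$ is a bounded Borel function. Its norm is $\|e\|=|b|+\|g\|_\infty$. Put $q_\omega=q(H(T),\vt,O)$. The score of the path $t\mapsto(\vt+tb,e^{tg}dH)$ is
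\[
s_\omega[e]=\Delta g(T)+b^Tq_\vt+q_u\int_0^Tg\,dH ,
\]
where the subscripts $\vt$ and $u$ denote derivatives at $(H(T),\vt,O)$. Put $s_*=s_{\omega^*}$ and $Z[e]=\sqrt n\,\Pn s_\omega[e]$.

By A1, the derivative of order $k\le3$ of the log-likelihood along this path is at most $Cn\|e\|^k$. In particular, $|Z[e]|\le C\sqrt n\|e\|$. Also, $\ell-\ell_\eps\le Cn\eps^2$ whenever $e^\eps H(1)\le M$.

Consider the functions $q_\omega$, $s_\omega[e]$ and $\Delta g(T)$, where $H(1)\le M$ and where $\|e\|$ and the variation of $g$ are bounded. They are Lipschitz functions of $(\vt,b)$ and of the values at $T$ of three functions of bounded variation. Their bracketing entropy at level $\rho$ is thus at most $C/\rho$ under every law (van der Vaart and Wellner, 1996, Theorem 2.7.5). By the bracketing maximal inequality, $\Gn$ is $O_p(1)$ and asymptotically equicontinuous in $L^2(P)$ on this class. By \eqref{eq:limit} and bracketing, $\Pn\to P_\infty$ uniformly on it, in probability.

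\paragraph{b) The information operator.} With derivatives evaluated at $\omega^*$, put $y(t)=-P[\ind\{T\ge t\}q_u]$ and
\begin{align*}
\I_1(e)&=-P\Big[q_{\vt\vt}b+q_{\vt u}\int_0^Tg\,dH^*\Big],\\
\I_2(e)(t)&=y(t)g(t)-P\Big[\ind\{T\ge t\}\Big(b^Tq_{\vt u}+q_{uu}\int_0^Tg\,dH^*\Big)\Big].
\end{align*}
Replacing the event process by its compensator gives $y(t)=P[\ind\{T\ge t\}G'(H^*(t),\vt^*,W)]\ge c$. The mean of $\mu_n$ is $y\,dH^*$. The information identities in two-parameter submodels give $Ps_*[e]=0$ and
\begin{equation}\label{eq:info}
P\big(s_*[e]s_*[\tilde e]\big)=\I_1(e)^T\tilde b+\int\I_2(e)\,\tilde g\,dH^*,\qquad\tilde e=(\tilde b,\tilde g).
\end{equation}
The time $T$ has a bounded density on $[0,1)$. Hence $\Lip(y)\le C$. Moreover, $\I(e)=(b,yg)+\mathcal Ke$, where the norm of $\mathcal Ke$ and the Lipschitz constant of its second component are at most $C(|b|+\int|g|dH^*)$. So $\mathcal K$ is compact.

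Suppose that $\I(e)=0$. Then $s_*[e]=0$ almost surely, by \eqref{eq:info}. Differentiating $P(T\ge t|W)$ along the path gives $b^T\partial_\vt G+G'\int_0^tg\,dH^*=0$ at $(H^*(t),\vt^*,W)$. By A2(ii), $b=0$, and so $\int_0^tg\,dH^*=0$ for all $t$. Then $yg=\I_2(e)=0$. By the Fredholm alternative, $\I$ is invertible for every law in $\mathcal P$.

The inverses are bounded in $n$. Otherwise there would be unit directions $e_n$ with $\I(e_n)\to0$. By the Arzel\`a--Ascoli theorem, a subsequence would converge to a Lipschitz unit direction. By \eqref{eq:limit}, this direction would lie in the kernel of the operator of $P_\infty$, which is impossible. It follows that $e=(b,g)=\I^{-1}(a,f)$ satisfies
\begin{equation}\label{eq:inverse}
\|e\|\le C\|(a,f)\|,\qquad\Lip(yg-f)\le C\|(a,f)\|.
\end{equation}

By \eqref{eq:info}, $s_*[\I^{-1}(a,f)]$ is the efficient influence function of $a^T\vt+\int f\,dH$. Accordingly,
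\begin{equation}\label{eq:hat}
a^T(\hat\vt-\vt^*)+\int f\,d(\hat H-H^*)=\Pn s_*[\I^{-1}(a,f)].
\end{equation}
This defines a signed measure $\hat H$. Indeed, $\I^{-1}(0,f)=(0,f/y)-\I^{-1}\mathcal K(0,f/y)$, so the right side is continuous under bounded pointwise limits of $f$. Finally, \eqref{eq:info} with $e=\I^{-1}(a,0)$ and $\tilde e=(a,0)$, together with the Cauchy--Schwarz inequality, gives $a^TVa\ge c|a|^2$.

\paragraph{c) Consistency: $d=o_p(1)$.} Let $\Omega$ be the set of pairs $(\vt,H)$, where $H$ is any measure on $[0,1]$ of mass at most $M$ and $H(t)=H[0,t]$. It is compact for the weak topology. Put
\[
\Psi(\omega,g)=P_\infty\left[\Delta g(T)+q_{(\vt^\infty,\,e^gdH)}-q_\omega\right].
\]
For continuous $g$, this is continuous in $\omega$, because the only atom of $T$ is at $1$. We claim that each $\omega\ne\omega^\infty$ admits a smooth $g$ with
\begin{equation}\label{eq:improve}
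\Psi(\omega,g)>0,\qquad\int e^gdH<M .
\end{equation}
It suffices to find a bounded Borel $g$. Such a function is a bounded limit of smooth functions, almost everywhere for $H+H^\infty$.

If $H(A)=0<H^\infty(A)$ for some set $A$, take $g=k\ind_A-1$ with $k$ large. Otherwise let $f=dH^\infty/dH$, and let $g_k$ be $\log f$ clipped to $[-k,k]$. Then $e^{g_k}\to f$ in $L^1(H)$, and the negative part of $\log f$ is $H^\infty$-integrable. Hence $\int e^{g_k}dH\to H^\infty(1)<M$ and
\[
\Psi(\omega,g_k)\to-P_\infty\log\mathcal R,\qquad\mathcal R=f(T)^{-\Delta}\exp(q_\omega-q_{\omega^\infty}).
\]
Let $P_\omega$ be the law of $O$ when $T_f$ has survival function $\exp[-G(H(t),\vt,W)]$ and the censoring is that of $P_\infty$. The measures $\mathcal R\,dP_\infty$ and $dP_\omega$ agree on $\{\Delta=0\}$. On $\{\Delta=1\}$, the first is the restriction of the second to $\{f(T)>0\}$, because $f$ vanishes at the atoms of $H$. Thus $\mathcal R\,dP_\infty\le dP_\omega$.

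By Jensen's inequality, the limit above is positive unless $\mathcal R=1$ almost surely. In that case $P_\omega=P_\infty$, so the two survival functions agree on $[0,1]$. Then A2(i) gives $\vt=\vt^\infty$, and hence $H=H^\infty$. This proves the claim.

Fix an open neighbourhood of $\omega^\infty$. By compactness, there are finitely many smooth functions $g$ and a number $c>0$ with the following property. For each $\omega$ outside the neighbourhood, one of these functions satisfies both inequalities in \eqref{eq:improve} with margin $c$.

Apply part 2) of Lemma \ref{lem:key} with $J=\min(K,\sqrt n)$, $x=\sqrt n$ and $\psi=\psi(g)$. Take for $\Theta'$ the ball of radius $n^{-1/2}$ around $\vt^\infty$. The right side is $o(n)$ by \eqref{eq:approx}. By a) and \eqref{eq:approx}, the left side is $n[\Psi(\omega,g)+o_p(1)]$ whenever $\int e^gdH<M-c$. So the posterior mass outside the neighbourhood tends to zero. Since $H^\infty$ is continuous, weak convergence implies uniform convergence, and $d=o_p(1)$.

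\paragraph{d) The prior is flat in smooth directions.} By c) and A3, we may work on the event $H(1)\le M-1/(2B)$. Apply part 3) of Lemma \ref{lem:key} with $\mathsf N=c|\cdot|_\infty$ and $\eps=n^{-1/2}$. It gives $|\phi|_\infty^2\le v\,(O_p(1)+Cnv)$. On an event where $nv$ is bounded, we would have $|\phi|_\infty=o_p(1)$, and so $\sup_t|H(t)-t|=o_p(1)$. By c) and A3, such an event has vanishing probability. Hence $nv\to\infty$ in probability.

Now let $\psi\ne0$ be nonrandom, with $\|\psi\|_K\le C$. Take $\mathsf N=|\langle\cdot,\psi\rangle_K|/(2\|\psi\|_K)$ and $\eps=R/\sqrt n$. The same lemma gives
\[
\frac{\langle\phi,\psi\rangle_K^2}{nv^2}\le\frac{O_p(1)+CR^2}{nv}+\frac C{R^2}.
\]
As $R$ is arbitrary,
\begin{equation}\label{eq:flat}
\Xi:=d+\frac1{nv}+\frac{|\langle\phi,\psi\rangle_K|}{v\sqrt n}+\frac1{\sqrt n}=o_p(1).
\end{equation}

\paragraph{e) Scores in smooth directions.} Call a sequence of nonrandom directions $e$ \emph{normal} if the bounded Lipschitz distance between the posterior law of $Z[e]$ and $N(0,Ps_*[e]^2)$ is $o_p(1)$. Let $b$ and $g,g',\dots,g^{(r)}$ be bounded. We show that $e=(b,g)$ is normal if $K/\sqrt n\to\infty$, and also if $g=0$.

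Put $\psi=\psi(g)$. Let $S_t$ translate $(\vt,\phi)$ by $t(b,\psi)/\sqrt n$ and leave $v$ fixed. Choose $\rho_n\to0$ such that $\Pi_n(\Xi\le\rho_n^2)\to1$ in probability, and put $A_n=\{\Xi\le\rho_n\}$. Where $\Xi\le1$, we have $\Xi\circ S_{-t}\le C_t\Xi$. So $S_tA_n$ eventually contains $\{\Xi\le\rho_n^2\}$.

Let $\pi_n$ be the posterior density of $(\vt,\phi,v)$. We expand $\log(\pi_n\circ S_t/\pi_n)$ on $A_n$, where the restrictions on $\vt$ and $H(1)$ are inactive.
\begin{itemize}
\item The prior contributes $o(1)$, by \eqref{eq:approx} and the definition of $\Xi$.
\item The linear term of the log-likelihood is $tZ[e]+O(\sqrt n\Lip(g)/K)$.
\item The second derivative of $\ell/n$ differs by $O(d+1/K)$ from its value at $\omega^*$ in direction $e$. That value is $-Ps_*[e]^2+o_p(1)$.
\item The cubic term is $O(n^{-1/2})$.
\end{itemize}
Thus, uniformly on $A_n$,
\begin{equation}\label{eq:shift}
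\log(\pi_n\circ S_t/\pi_n)=tZ[e]-\tfrac12t^2Ps_*[e]^2+o_p(1).
\end{equation}
Since $\int_{A_n}\pi_n\circ S_t=\Pi_n(S_tA_n)=1+o_p(1)$, we obtain, for every real $t$,
\[
\int_{A_n}e^{tZ[e]}d\Pi_n=\exp\left(\tfrac12t^2Ps_*[e]^2\right)+o_p(1).
\]
Convergence of the Laplace transforms, along subsequences, shows that $e$ is normal.

\paragraph{f) Scores in Lipschitz directions.} From now on, $K/\sqrt n\to\infty$. Let $J_n$ be the largest power of $2$ not exceeding $\min(K,n^{3/4})$, so that $J_n/\sqrt n\to\infty$. For $J=1,2,4,\dots,J_n$, apply part 1) of Lemma \ref{lem:key} with $x=AJ$. The total failure probability is at most $\sum_Je^{-AJ}$, which is small for large $A$.

If $|\psi|_\infty\le\eps$ and $\|\psi\|_K\le J^r\eps$, the lemma and a) give $\sqrt nZ[(0,\eta_\psi)]\le(A+C)J$. By linearity, simultaneously for all these $J$ and all $\psi$,
\begin{equation}\label{eq:scale}
|Z[(0,\eta_\psi)]|\le O_p(1)\sqrt J\left(|\psi|_\infty+J^{-r}\|\psi\|_K\right).
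\end{equation}

Let $\|g\|_\infty\le l_0$ and $\Lip(g)\le l_1$, where $l_0\le l_1$. Extend $g$ to $\R$ by constants. Let $g_J$ be its convolution with a smooth, compactly supported probability kernel of bandwidth $1/J$. Put $g_{1/2}=0$. Then
\[
\|g_J-g_{J/2}\|_\infty+J^{-r}\|(g_J-g_{J/2})^{(r)}\|_\infty\le C\min(l_0,l_1/J).
\]
Apply \eqref{eq:scale} to each vector $\psi(g_J-g_{J/2})$. The sum of $\sqrt J\min(l_0,l_1/J)$ over powers of $2$ is at most $C\sqrt{l_0l_1}$. The remainder $g-\eta_{\psi(g_{J_n})}$ is at most $Cl_1/J_n$ in absolute value. Therefore, simultaneously for all $g$, $l_0$ and $l_1$,
\begin{equation}\label{eq:lip}
|Z[(0,g)]|\le O_p(1)\sqrt{l_0l_1}+Cl_1\sqrt n/J_n .
\end{equation}
If $\Lip(g)\le C$, this gives $|Z[(0,g-g_J)]|\le O_p(1)J^{-1/2}+o(1)$. Use e) for $(b,g_J)$ and let $J\to\infty$. It follows that every sequence of directions with bounded norms and bounded Lipschitz constants is normal.

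\paragraph{g) Linearization.} Let $\|(a,f)\|$ and the variation of $f$ be bounded, and put $e=(b,g)=\I^{-1}(a,f)$. By \eqref{eq:inverse}, $g$ has bounded variation. So $|\int_0^Tg\,d(H-H^*)|\le Cd$. A Taylor expansion and Fubini's theorem give
\[
Ps_\omega[e]=-a^T(\vt-\vt^*)-\int f\,d(H-H^*)+O(d^2).
\]
By a) and c), $\Gn(s_\omega[e]-s_*[e])=o_p(1)$. Hence, uniformly in $(a,f)$,
\begin{equation}\label{eq:lin}
U(a,f):=\sqrt n\Big[a^T(\vt-\hat\vt)+\int f\,d(H-\hat H)\Big]=-Z[e]+O(\sqrt n\,d^2)+o_p(1).
\end{equation}

Let $f_{t,\rho}$ equal $1$ up to $t$, equal $0$ from $t+\rho$ on, and be linear in between. Since $f_{t-\rho,\rho}\le\ind_{[0,t]}\le f_{t,\rho}$ on $[0,1]$ and $h^*\le B$,
\[
\|H-H^*\|_\infty\le B\rho+\sup_t\Big|\int f_{t,\rho}\,d(H-H^*)\Big|.
\]
We know that $\Gn s_*[e]=O_p(1)$ uniformly, by a), and that $Z[(b,0)]=O_p(1)$, by e). Combining these facts with \eqref{eq:lip} and \eqref{eq:lin} gives
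\[
d\le O_p\left(\rho+(n\rho)^{-1/2}+(\rho J_n)^{-1}\right)+Cd^2 .
\]
Take $\rho=J_n^{-1/2}$. As $d=o_p(1)$, we obtain $d=O_p(J_n^{-1/2}+n^{-5/16})=o_p(n^{-1/4})$. The whole remainder in \eqref{eq:lin} is therefore $o_p(1)$.

By f) and the Cram\'er--Wold device, any finite family of variables $U(a,f)$ with Lipschitz $f$ has an asymptotically centred normal posterior law, with the efficient covariance matrix. In particular, $f=1$ gives $E_P\mathsf D_n(1)\to0$.

\paragraph{h) Proof of \eqref{eq:band}.} For $|\chi|\le1$, put $F_\chi=\int_0^1\chi(t)(f_{t,\rho}-\ind_{[0,t]})\,dt$. Then $\|F_\chi\|_\infty\le\rho$ and $\Lip(F_\chi)\le2$. By \eqref{eq:inverse}, \eqref{eq:lip} and \eqref{eq:lin},
\[
\int_0^1|U(0,f_{t,\rho}-\ind_{[0,t]})|\,dt=\sup_{|\chi|\le1}U(0,F_\chi)\le O_p(1)\sqrt\rho+o_p(1),
\]
where the factor $O_p(1)$ does not depend on $\rho$. By \eqref{eq:info} and \eqref{eq:inverse}, the influence function associated with $f_{t,\rho}-\ind_{[0,t]}$ has variance at most $C\rho$. Apply g) to $f_{t,\rho}$, integrate over $t$ by dominated convergence, and let $\rho\to0$. This proves \eqref{eq:band}.

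\paragraph{i) Proof of \eqref{eq:tv}.} Let $Q_n$ be the posterior law of $\sqrt n(\vt-\hat\vt)$, and take $e=(b,0)$ in e). The total variation distance between $Q_n$ and its translate by $b$ is at most $\int(1-\pi_n\circ S_1/\pi_n)_+\,d\Pi_n$. By \eqref{eq:shift}, the upper limit of its expectation is at most $C|b|$. Averaging over $b$ gives
\[
\limsup_nE_P\|Q_n-Q_n*N(0,\rho^2\mathbf I_p)\|_{TV}\le C\rho .
\]
By g), $Q_n*N(0,\rho^2\mathbf I_p)$ merges with $N(0,V+\rho^2\mathbf I_p)$ in total variation, in probability. Since $V\ge c\,\mathbf I_p$, letting $\rho\to0$ proves \eqref{eq:tv}.

\subsection{Proof of 2)}
\paragraph{a) Construction.} Pass to a subsequence along which $K\le C\sqrt n$. Put $m=\lceil R\sqrt n\rceil$, where $R$ is a large constant. Denote the covariate by $z$. Take $\beta^*=0$ and
\[
h^*(t)=2+\sin(2\pi mt),\qquad P(T_c\ge t|z)=1-\frac t2+\frac{z\sin(2\pi mt)}{4\pi m}.
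\]
These laws belong to $\mathcal P$. Their limit has $H^\infty(t)=2t$, and $y(t)=(1-t/2)e^{-H^*(t)}$. By step c) above, $d=o_p(1)$.

\paragraph{b) The posterior misses the oscillation.} Given $1\le\tau\le2$, the prior density of $\phi$ is at least $e^{-CK\log K}$ on $\{|\phi|_\infty\le2\}$. So the set on which $|\beta|\le1/n$ and $\max_k|\phi_k-\log2|\le1/n$ has prior mass at least $e^{-CK\log n}=e^{-o(n)}$. On this set, $\ell$ is within a constant of its value at $\omega^\infty$. Hence a posterior draw has $\ell\ge\ell(\omega^\infty)-o_p(n)$. Since $d=o_p(1)$, the spline $f=\log(h/2)$ satisfies
\[
\int f\,d\mu_n\ge-o_p(1),\qquad\int y\,(e^f-1)\,dt=o_p(1).
\]

By equicontinuity of $\Gn$, we have $|\mu_n(A)-2\int_Ay\,dt|\le o_p(n^{-1/2})+C/m$, uniformly over intervals $A$ within one knot cell. On a cell, the supremum and the variation of a cubic polynomial are at most $CK$ times its $L^1$ norm. Integration by parts on each cell then gives
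\[
\Big|\int f\,d\mu_n-2\int fy\,dt\Big|\le\big(C/R+o_p(1)\big)\int|f|\,dt .
\]

Put $Q=\int(e^f-1-f)\,dt$. By the elementary bound $e^x-1-x\ge c\min(x^2,|x|)$, we have $\int|f|\,dt\le C(\sqrt Q+Q)$. As $y\ge c$, the last two displays yield
\[
Q\le\big(C/R+o_p(1)\big)(\sqrt Q+Q)+o_p(1).
\]
For large $R$, it follows that $\int|h-2|\,dt\le C/R+o_p(1)$. We fix $R$ so that this integral is below $e^{-2}/4$ with probability tending to one.

\paragraph{c) The bias.} For $e=(1,0)$, the score is $s_\omega[e]=z(\Delta-e^{\beta z}H(T))$. With $\iota=P_\infty H^\infty(T)>0$, we get
\[
Ps_\omega[e]=\mathcal B-\beta(\iota+o_p(1)),\qquad\mathcal B=\frac1{4\pi m}\int_0^1e^{-H^*(t)}\sin(2\pi mt)\,(h^*-h)(t)\,dt .
\]
We have $\int e^{-H^*}\sin^2(2\pi mt)\,dt\ge e^{-2}/2$. By b), $c\le\sqrt n\,\mathcal B\le C$ with probability tending to one.

Next, $\I(e)=(\iota,0)+o(1)$, so that $\iota\sqrt n\,\hat\beta=\Gn s_*[e]+o_p(1)$. Moreover, $Z[e]=\Gn s_*[e]+\sqrt nPs_\omega[e]+o_p(1)$. By step e) above, with $g=0$, the posterior law of $Z[e]$ is asymptotically $N(0,\iota)$. Therefore
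\[
\iota\sqrt n(\beta-\hat\beta)=-Z[e]+\sqrt n\,\mathcal B+o_p(1).
\]
With probability tending to one, the posterior probability of $\{\beta>\hat\beta\}$ thus exceeds $1/2$ by a fixed amount. This contradicts \eqref{eq:tv}. \qed

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Bach, P. and Klein, N. (2021). Posterior concentration rates for Bayesian penalized splines. arXiv:2109.04288.

Berkson, J. and Gage, R.P. (1952). Survival curve for cancer patients following treatment. \emph{J. Amer. Statist. Assoc.} 47.

Bremhorst, V. and Lambert, P. (2016). Flexible estimation in cure survival models using Bayesian P-splines. \emph{Comput. Statist. Data Anal.} 93. arXiv:1312.2369.

Castillo, I. (2012). A semiparametric Bernstein--von Mises theorem for Gaussian process priors. \emph{Probab. Theory Related Fields} 152.

Castillo, I. and Rousseau, J. (2015). A Bernstein--von Mises theorem for smooth functionals in semiparametric models. \emph{Ann. Statist.} 43.

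Chen, X. and Li, W.V. (2003). Quadratic functionals and small ball probabilities for the $m$-fold integrated Brownian motion. \emph{Ann. Probab.} 31.

Eilers, P.H.C. and Marx, B.D. (1996). Flexible smoothing with B-splines and penalties. \emph{Statist. Sci.} 11.

Fern\'andez, C. and Steel, M.F.J. (1999). On the dangers of modelling through continuous distributions: a Bayesian perspective. \emph{Bayesian Statistics} 6.

Hanin, L. and Huang, L.-S. (2014). Identifiability of cure models revisited. \emph{J. Multivariate Anal.} 130.

Jullion, A. and Lambert, P. (2007). Robust specification of the roughness penalty prior distribution in spatially adaptive Bayesian P-splines models. \emph{Comput. Statist. Data Anal.} 51.

Kim, Y. (2006). The Bernstein--von Mises theorem for the proportional hazard model. \emph{Ann. Statist.} 34.

Kuelbs, J., Li, W.V. and Linde, W. (1994). The Gaussian measure of shifted balls. \emph{Probab. Theory Related Fields} 98.

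Lang, S. and Brezger, A. (2004). Bayesian P-splines. \emph{J. Comput. Graph. Statist.} 13.

Murphy, S.A. (1994). Consistency in a proportional hazards model incorporating a random effect. \emph{Ann. Statist.} 22.

Murphy, S.A. (1995). Asymptotic theory for the frailty model. \emph{Ann. Statist.} 23.

Ning, B.Y.-C. and Castillo, I. (2024). Bayesian multiscale analysis of the Cox model. \emph{Bernoulli} 30.

Ray, K. (2017). Adaptive Bernstein--von Mises theorems in Gaussian white noise. \emph{Ann. Statist.} 45.

Rivoirard, V. and Rousseau, J. (2012). Bernstein--von Mises theorem for linear functionals of the density. \emph{Ann. Statist.} 40.

Sy, J.P. and Taylor, J.M.G. (2000). Estimation in a Cox proportional hazards cure model. \emph{Biometrics} 56.

Tsodikov, A. (2002). Semi-parametric models of long- and short-term survival. \emph{Stat. Med.} 21.

Tsodikov, A. (2003). Semiparametric models: a generalized self-consistency approach. \emph{J. R. Stat. Soc. B} 65.

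van der Vaart, A.W. and Wellner, J.A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Ventrucci, M. and Rue, H. (2016). Penalized complexity priors for degrees of freedom in Bayesian P-splines. \emph{Stat. Model.} 16.

Yakovlev, A.Y. and Tsodikov, A.D. (1996). \emph{Stochastic Models of Tumor Latency and Their Biostatistical Applications}. World Scientific.
\par}

\end{document}
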